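# Recovered Curvature Does Not Accelerate Worst-Case Training, but Model Outputs Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise added to the targets, with variance computed from the model outputs, makes the Generalised Gauss–Newton (GGN) matrix visible in aggregate gradients. We determine how much this information is worth for training a smooth model under a smooth convex Lipschitz loss. Normalise the model and the initial gap, and let $L$ bound the curvature of the loss. We show that clean gradients find an $\varepsilon$-stationary point in $\tilde O(L^{1/3}\varepsilon^{-2})$ queries, improving the known $\sqrt L$ dependence. No randomised method does better, even if every query also returns the exact GGN, the Hessian and the full Jacobian. Reading the model outputs does help: outputs and clean gradients give $\tilde O(\varepsilon^{-2}+L^{1/3}\varepsilon^{-5/3})$ queries. This second rate cannot be improved by any target perturbation, random or adaptive, even for the logistic loss. Both rates are tight up to factors logarithmic in $L$.

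## 1 Introduction

The Hessian of a training loss has two parts. One comes from the non-linearity of the model. The other, the GGN, is positive semidefinite and often much larger, so it limits the step size of gradient descent. Second-order optimisers estimate this part in order to remove its effect.

Jamshidi et al. (2026) show that such an estimate requires little access. Their Calibrated Noisy Gradient Covariance (CNGC) estimator reads the per-example outputs, uses them to scale a target perturbation, and recovers the GGN from aggregate gradients. They identify the best noise law for this estimator and observe faster training in experiments. They give no guarantee for training.

We ask how fast a model can be trained with this access, and which ingredient is responsible for the speed. The candidates are the curvature matrix, the freedom to perturb targets, and the outputs used for calibration. In the worst case, only the outputs matter.

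The table gives the number of queries needed to reach gradient norm $\varepsilon$, when all constants other than $L\in[2,\varepsilon^{-2}]$ equal one. The second row requires $L\gtrsim\log^3(1/\varepsilon)$.

| A query returns | Number of queries |
|---|---|
| the loss and the clean gradient | $O(L^{1/3}\varepsilon^{-2}\log^2L)$ |
| these, plus the exact GGN, Hessian and Jacobian | $\Omega(L^{1/3}\varepsilon^{-2})$ |
| the outputs and the clean gradient | $O((\varepsilon^{-2}+L^{1/3}\varepsilon^{-5/3})\log L)$ |
| the outputs and a gradient under arbitrary targets | $\Omega(\varepsilon^{-2}+L^{1/3}\varepsilon^{-5/3})$ |

**Contributions.** First, we prove a cube-root lower bound for all methods that use only local derivative information, and we attain it with clean gradients. Second, we give a secant method that beats this lower bound by a polynomial factor using the outputs, without changing any target. Third, we prove that no target-noise scheme improves on that method beyond a logarithm. Both lower bounds allow randomisation, exact arithmetic and arbitrary query points.

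## 2 Related work

**Curvature from noise.** Random vectors were back-propagated to estimate curvature by Martens et al. (2012). Sophia resamples labels for this purpose (Liu et al., 2024), and CNGC adds calibrated noise to them. Our lower bounds concern every optimiser that could be built on target noise of either kind.

**Complexity of Gauss–Newton methods.** Write $T$ for the iteration bound of the exact prox-linear method and $\kappa$ for the condition number in Eq. (2). Drusvyatskiy and Paquette (2019) use $\tilde O(T\sqrt\kappa)$ Jacobian products, and Marumo et al. (2022) extend this to non-Lipschitz losses. Their assumptions use operator norms. Ours use Frobenius norms, which correspond to mean-square bounds over examples. Their guarantee is still $\tilde O(T\sqrt\kappa)$ on our class.

Cube-root rates are known for quadratics of bounded trace, with extensions that require a Lipschitz Hessian (Liu et al., 2023). Doikov et al. (2024) precondition with leading Hessian eigenvectors. We assume no regularity of the Hessian. Yudin and Gasnikov (2026) give lower bounds for Gauss–Newton methods with full linearisations, and Li and Pan (2026) treat general weakly convex functions.

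**Algorithmic ideas.** Karmarkar et al. (2025, 2026) solve matrix games by charging each failed step to a Frobenius-norm budget, and they reuse the learned matrix across subproblems. Both of our algorithms use their charging argument. The first combines it with line searches and centre-of-gravity cuts, in the spirit of Bubeck and Lee (2016). The second uses direct and adjoint secant updates (Broyden, 1965; Griewank and Walther, 2002).

**Lower-bound ideas.** We hide a chain by a random rotation, as in Carmon et al. (2020), and smooth a maximum locally, as in Guzmán and Nemirovski (2015). Gaussian matrices were used for gradient lower bounds by Braverman et al. (2020).

The closest construction is that of Wu et al. (2026), for functions with Lipschitz Hessian. They also embed sequential tasks that share a random matrix, compute the answers by Chebyshev polynomials, and fork the simulated method. They use products with a symmetric Wishart matrix. Target perturbations require separate left and right products, which we handle with an estimate of Wegner type (compare Aizenman et al., 2017).

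## 3 Theory and definitions

### 3.1 Definitions

We minimise $F(w)=h(f(w))$, where $f:\mathbb R^d\to\mathbb R^n$ collects the model outputs and has Jacobian $J$. The loss $h$ is convex and $1$-Lipschitz, with $L$-Lipschitz gradient. We assume
$$
\|J(w)\|_F\le M,\qquad \|J(w)-J(w')\|_F\le\rho\|w-w'\|,\qquad F(0)-\inf F\le\Delta. \tag{1}
$$
The GGN is $G=J^\top\nabla^2h\,J$.

To obtain the scalar-output setting of Jamshidi et al. (2026), put
$$
f(w)=n^{-1/2}(f_w(x_i))_{i\le n},\qquad h(z)=\frac1n\sum_i\big(A(\sqrt n z_i)-y_i\sqrt nz_i\big).
$$
The assumptions on $h$ hold if $|A'-y_i|\le1$ and $0\le A''\le L$. Then $M^2$ bounds the mean squared norm of the per-example Jacobians. The targets $\tilde y_i=A'(f_w(x_i))-\sqrt n\,\xi_i$ produce the aggregate gradient $J^\top\xi$. Choosing the targets is therefore equivalent to choosing $\xi$.

Three dimensionless quantities govern the results:
$$
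\boxed{T=\rho\Delta/\varepsilon^2,\qquad \kappa=LM^2/\rho,\qquad m=M/\varepsilon.} \tag{2}
$$
Note that $\operatorname{tr}G\le\kappa\rho$. Throughout, $m$ exceeds an absolute constant and
$$
2\le\kappa\le m^2,\qquad m\le T\le m^2. \tag{3}
$$
The table in Section 1 is the case $M=\rho=\Delta=1$.

We compare four oracles, each queried at a point $w$.

- The **clean oracle** returns $F(w)$ and $\nabla F(w)$.
- The **curvature oracle** returns the germs at zero of $v\mapsto f(w+v)-f(w)$ and $t\mapsto h(f(w)+t)$. These determine $F(w)$, $J(w)$, $\nabla h(f(w))$ and all higher derivatives that exist, including the GGN and the Hessian.
- The **output oracle** returns $f(w)$ and $\nabla F(w)$.
- The **target oracle** returns $f(w)$, $J(w)^\top\xi$ and $J(w)v$, for vectors $\xi,v$ chosen by the method.

A CNGC probe can be generated from one curvature query, or from two target queries.

A method knows $h$ and the parameters in Eq. (1). It *succeeds* if, on every instance in every dimension, it returns $w$ with $\|\nabla F(w)\|\le\varepsilon$ with probability at least $1/2$. The letters $c,C$ denote positive absolute constants.

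### 3.2 Clean gradients match exact curvature

**Theorem 3.1.**

*(a) A deterministic method succeeds with $O(T\kappa^{1/3}\log^2\kappa)$ clean queries.*

*(b) If $\kappa\ge C\log^3m$, every successful randomised method needs $\Omega(T\kappa^{1/3})$ curvature queries.*

**Why does curvature not help?** The hard instance has only about $\kappa^{1/3}$ stiff directions, and they are known in advance. However, the non-convex part of the objective poses about $T$ different convex problems in those directions. Each has its own hidden margins. Derivatives at a point reveal only the margins that are nearly active there, so every problem has to be solved afresh.

### 3.3 Outputs match arbitrary target noise

**Theorem 3.2.**

*(a) A deterministic method succeeds with $O\big(T(1+(\kappa/m)^{1/3})\log\kappa\big)$ output queries.*

*(b) Every successful randomised method needs $\Omega\big(T(1+(\kappa/m)^{1/3})\big)$ target queries. This holds for scalar outputs, binary labels and the logistic loss at a suitable temperature.*

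For $\kappa\le m$, part (a) gives $O(T\log\kappa)$ queries, within a logarithm of the iteration bound for exact Gauss–Newton steps. Under the hypothesis of Theorem 3.1(b), every method using the curvature oracle needs more queries than this method by a factor $\Omega(\min\{\kappa,m\}^{1/3}/\log\kappa)$.

### 3.4 Algorithm description

Replacing $f(w)$ by $\alpha f(w/r)$ and $h(z)$ by $\alpha h(z/\alpha)$, we may assume $\rho=\varepsilon=1$. Then $M=m$, $\Delta=T$ and $L\le1$.

Both methods run in phases. Put $\delta_0=1/100$. A phase with centre $w$ works on the $1$-strongly convex function
$$
g(v)=F(w+v)+\|v\|^2.
$$
It either finds $v$ with $g(v)\le g(0)-\delta_0$ and moves the centre to $w+v$, or it certifies that
$$
g(v)>g(0)-3\delta_0\quad\text{whenever }\|v\|\le1. \tag{4}
$$

**Algorithm 1 (one phase with the clean oracle).** Let $q=\max\{8,\kappa^{1/3}\}$, $Q=\lceil C_1q\log q\rceil$ for a large constant $C_1$, and $\gamma=\mathcal N(0,I/Q)$. Start from $x=0$, $V=\{0\}$, $K=\mathbb R^d$, and repeat:

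1. Let $z$ be the mean of $\gamma$ conditioned on $K$. If $\|z\|>2$, or $4Q$ cuts have been made, report (4).
2. Move $x$ along $[x,z]$, without increasing $g$, until $p=\nabla g(x)$ satisfies $\langle p,z-x\rangle\ge-\delta_0$. If $g(x)\le g(0)-\delta_0$, return $x$.
3. If $\|P_{V^\perp}p\|\le\sqrt q$, *cut*: intersect $K$ with $\{v:\langle p,v-z\rangle\le0\}$.
4. Otherwise let $e$ be the unit vector along $P_{V^\perp}p$. If the step $x-q^{-3/2}e$ decreases $g$ by at least $1/(2q)$, take it. If not, add $e$ to $V$.

The second method keeps a matrix $\hat J$, initially zero, across all phases. Put
$$
\Lambda=\max\{2^{16},(\kappa/m)^{2/3}\},\qquad s=\tfrac1{16}\sqrt{\Lambda/L}\ge16.
$$
A phase applies the accelerated proximal point method to $g$ on the unit ball. A proximal step at $\tilde x$ minimises $F(w+v)+r(v)$, where $r(v)=\|v\|^2+\frac\Lambda2\|v-\tilde x\|^2$ on the ball and $r=\infty$ outside it.

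**Algorithm 2 (one proximal step with the output oracle).** Start from $v=0$, and repeat:

1. With $z=f(w+v)$, $y=\nabla h(z)$ and $p=\nabla F(w+v)$, compute
$$
v'=\arg\min_u\ \langle p-\hat J^\top y,u\rangle+h(z+\hat J(u-v))+r(u).
$$
2. Query $w+v'$ to obtain $z',y',p'$. Put
$$
e=v'-v,\qquad a=z'-z-\hat Je,\qquad b=p'-p-\hat J^\top(y'-y).
$$
3. If $\|a\|>s\|e\|$, add $ae^\top/\|e\|^2$ to $\hat J$. Otherwise, if $\|b\|>s\|y'-y\|+16\|e\|$, add $(y'-y)b^\top/\|y'-y\|^2$ to $\hat J$.
4. If $\hat J$ was updated, project it onto the Frobenius ball of radius $M$ and restart from $v=0$. Otherwise set $v=v'$.

It stops after $C\log\kappa$ consecutive iterations without an update.

## 4 Conclusion and future work

We determined the query complexity of training in four access models, up to $\log^2\kappa$. Exact curvature does not improve on clean gradients, and target perturbation does not improve on outputs with clean gradients. The polynomial gain comes from reading the outputs.

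**Limitations.** The results are worst-case and do not contradict the gains that CNGC shows on particular datasets. The upper bounds use exact full-batch queries and smooth models. They do not count the work between queries, which is substantial for the centroids in Algorithm 1.

Theorem 3.1(b) uses a vector-output margin loss with flat directions. For a strictly convex loss, $\nabla h$ already determines the outputs, and Theorem 3.2 is the relevant statement about target noise. The clean-gradient complexity for scalar outputs lies between our two rates and remains open.

## A Proofs of the upper bounds

### A.1 The outer loop

We use the normalisation of Section 3.4. Then $F+\frac12\|\cdot\|^2$ is convex and $\nabla F$ is $(1+\kappa)$-Lipschitz.

If $\|\nabla F(w)\|\ge1+\kappa$, replace the phase by a gradient step of unit length, which decreases $F$ by at least $1$. In all other phases, $\|\nabla g\|\le C\kappa$ on the ball of radius $3$. Every move decreases $F$ by at least $\delta_0$, so there are $O(T)$ phases.

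Suppose (4) holds, and let $v^\circ$ minimise $g$. If $\|v^\circ\|\ge1/4$, strong convexity gives $g\le g(0)-1/32$ at the point of $[0,v^\circ]$ with norm $1/4$. This contradicts (4). Hence $\|\nabla F(w+v^\circ)\|=2\|v^\circ\|<1/2$.

Accelerated gradient descent on $g$ now gets within $1/(2+2\kappa)$ of $v^\circ$ in $O(\sqrt\kappa\log\kappa)$ clean queries, and this point is $1$-stationary. Both claimed bounds absorb this cost, because (3) gives $T(\kappa/m)^{1/3}\ge m^{2/3}\kappa^{1/3}\ge\kappa^{2/3}$.

### A.2 Proof of Theorem 3.1(a)

**Line search.** Let $\psi(t)=g(x+t(z-x))$. If $\psi'(0)\ge0$, take $t=0$. If $\psi'(1)\le0$, take $t=1$. Otherwise bisection finds $t$ with $-\delta_0\le\psi'(t)\le0$. This implements step 2 in $O(\log q)$ queries.

**Step 4.** At most $2\delta_0q+1$ steps are accepted. Each has length $q^{-3/2}$ and $\|z\|\le2$, so all points lie in the ball of radius $3$. Write $J=J(w)$. For $x$ and $x+v$ in that ball,
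$$
\|f(w+x+v)-f(w+x)\|\le\|Jv\|+3\|v\|.
$$
Since $L\le1$, this implies
$$
g(x+v)\le g(x)+\langle\nabla g(x),v\rangle+L\|Jv\|^2+11\|v\|^2.
$$
In step 4 we have $\langle p,e\rangle>\sqrt q$. A rejected step therefore has $L\|Je\|^2>q^2/2-11\ge q^2/4$. The rejected directions are orthonormal and $L\|J\|_F^2\le q^3$. Thus $\dim V\le4q$.

**Cuts.** Suppose (4) is false at some $x^*$. Every cut then satisfies
$$
\langle p,z-x^*\rangle\ge g(x)-g(x^*)-\delta_0\ge\delta_0.
$$
So at all times $K$ contains $x^*+S$, where $S$ is the symmetric set of $\xi$ with $|\langle p,\xi\rangle|\le\delta_0$ for every cut $p$.

Each cut has $\|p\|\le Cq^3$, and $\|P_{V^\perp}p\|\le\sqrt q$ for the current $V$. The components of $\xi\sim\gamma$ in $V$ and $V^\perp$ are independent. Requiring each to contribute at most $\delta_0/2$ gives
$$
\gamma(S)\ge(cq^{-7/2})^{4q}\big(1-8Qe^{-\delta_0^2Q/(8q)}\big)\ge e^{-Q}
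$$
when $C_1$ is large. By symmetry of $S$,
$$
\gamma(K)\ge e^{-Q\|x^*\|^2/2}\gamma(S)\ge e^{-3Q/2}.
$$

A half-space containing the mean of a log-concave distribution has probability at least $1/\mathrm e$ (Lovász and Vempala, 2007). Each cut thus multiplies $\gamma(K)$ by at most $1-1/\mathrm e$, so fewer than $4Q$ cuts occur. Also, Jensen's inequality gives
$$
e^{Q\|z\|^2}\le\mathbb E[e^{Q\langle z,\xi\rangle}\mid K]\le e^{Q\|z\|^2/2}/\gamma(K),
$$
so $\|z\|^2\le3$. Hence step 1 reports (4) only when it is true.

A phase has $O(Q)$ rounds and uses $O(q\log^2q)$ queries. Section A.1 completes the proof. ∎

### A.3 Proof of Theorem 3.2(a)

**Iterations without an update contract.** Put $\hat z=z+\hat Je$, $\hat y=\nabla h(\hat z)$ and
$$
\mathcal E=\sqrt L\|a\|+\|b\|/\sqrt\Lambda.
$$
Optimality in step 1 means that $-p-\hat J^\top(\hat y-y)\in\partial r(v')$.

Mark the quantities of the next iteration by primes. Subtracting the two inclusions and using strong convexity of $r$ gives
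$$
\Lambda\|e'\|^2\le-\langle b+\hat J^\top(\hat y'-\hat y),e'\rangle.
$$
Now $\hat Je'=\hat z'-\hat z-a$. Cocoercivity of $\nabla h$ therefore yields
$$
\Lambda\|e'\|^2+\|\hat y'-\hat y\|^2/L\le\langle\hat y'-\hat y,a\rangle-\langle b,e'\rangle.
$$
By Cauchy–Schwarz, the left side is at most $\mathcal E^2$.

If the next iteration makes no update, then $\sqrt L\|a'\|\le\mathcal E/16$. Moreover,
$$
\|y''-y'\|\le L\|a'\|+\|\hat y'-\hat y\|+L\|a\|\le3\sqrt L\,\mathcal E,
$$
so $\|b'\|/\sqrt\Lambda\le3\mathcal E/16+16\mathcal E/\Lambda$. Thus $\mathcal E'\le\mathcal E/2$.

In a first iteration without an update, $\|e\|\le1$ and $\|y'-y\|\le LM$, so $\mathcal E\le C\sqrt\kappa$. The proximal objective has the subgradient $b+\hat J^\top(y'-\hat y)$ at $v'$, of norm at most $(\sqrt\Lambda+\sqrt\kappa)\mathcal E$. Algorithm 2 therefore returns the proximal point to within any prescribed constant power of $1/\kappa$.

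**One phase.** Restrict $g$ to the unit ball. Its Moreau envelope is convex and $\Lambda$-smooth, has the same minimiser and minimum, and has gradient $\Lambda(\tilde x-\operatorname{prox}\tilde x)$.

We use Proposition 2 of Schmidt et al. (2011). With gradient errors of norm at most $\eta$ and initial distance at most $1$, the gap after $k$ accelerated steps is at most
$$
\frac{2\Lambda}{(k+1)^2}\Big(1+\frac{k(k+1)\eta}{\Lambda}\Big)^2.
$$
Thus $O(\sqrt\Lambda)$ proximal steps reach envelope gap $\delta_0/2$. One further step gives a point of the ball with $g$-gap at most $\delta_0$. Either this point improves on $g(0)$ by $\delta_0$, or (4) holds.

**Number of updates.** Put $E=J(w)-\hat J$. On the unit ball, Eq. (1) and $\|y\|\le1$ give
$$
\|a-Ee\|\le\|e\|,\qquad \|b-E^\top(y'-y)\|\le\|y'-y\|+\|e\|.
$$
In an update of the first kind, $\|a-Ee\|\le\|a\|/16$. So $\|E\|_F^2$ decreases by
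$$
\frac{\|Ee\|^2-\|Ee-a\|^2}{\|e\|^2}\ge\frac78s^2.
$$
The transposed calculation covers the second kind. Projection does not increase $\|E\|_F$.

Initially $\|E\|_F^2\le M^2$. A move of the centre has length at most $1$ and increases $\|E\|_F^2$ by at most $4M$. Since $T\ge M$, the number of updates is $O(MT/s^2)=O(T\kappa/(m\Lambda))$.

Each proximal step and each restart costs $O(\log\kappa)$ queries. The total is
$$
O\big(T(\sqrt\Lambda+\kappa/(m\Lambda))\log\kappa\big),
$$
which is the claimed bound by the choice of $\Lambda$. ∎

## B Proofs of the lower bounds

### B.1 A chain of convex problems

**Scaling.** It suffices to consider integers $m,N$ with $3m\mid N$ and $N\le m^2$, and a number $\ell\in(0,1]$. We build instances with parameters $(M,\rho,\Delta,L)=(C_0m,C_0,C_0N,\ell)$ and an absolute tolerance $\eta<1$.

To recover the general case, write $\bar m$ for the original ratio $M/\varepsilon$. Take $\ell=\kappa/\bar m^2$ and $m=\lfloor\eta^2\bar m/(3C_0^2)\rfloor$. Let $N$ be the largest multiple of $3m$ not exceeding $\min\{\eta^2T/C_0^2,m^2\}$. Apply the scaling of Section 3.4 with $r=C_0\varepsilon/(\eta\rho)$ and $\alpha=r\varepsilon/\eta$. The result satisfies (1), and (3) gives $m\asymp\bar m$, $N\asymp T$ and $\ell m^2\asymp\kappa$.

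**Ingredients.** The parameters are $w=(\omega,u,\tau)$, with $\tau$ scalar. Fix constants $R\ge2$ and $\delta\le1/4$, and a set $\mathcal H\subseteq\{0,\dots,N-1\}$ of *hard stages*. Each hard stage has a *hint* $b_t$ and an *answer* $\bar u_t$, both of norm at most $R$. Put $b_t=0$ at the other stages.

Let $H(u,\tau)\ge0$ be continuously differentiable, with $H(0,\tau)=0$ and the following properties.

- **(H1)** $\langle\nabla_uH,u\rangle\ge0$ everywhere.
- **(H2)** $|\partial_\tau H|\le1/2$ for $\|u\|\le3R$.
- **(H3)** For $t\in\mathcal H$ and $\tau\in[t,t+1]$, the function $H(\cdot,\tau)$ is convex on $\|u\|\le3R$, and $H(\cdot,\tau)+\frac12\|\cdot-b_t\|^2$ has a critical point $u^\circ$ with $\|u^\circ-\bar u_t\|\le\delta/2$.

Write $\operatorname{hub}_r(x)$ for $\|x\|^2/2$ when $\|x\|\le r$, and for $r\|x\|-r^2/2$ otherwise. Let $S_r$ be a smooth radial $1$-Lipschitz map with non-decreasing radial profile. Choose it to be the identity on the ball of radius $r$, with values of norm at most $2r$ and second derivative $O(1/r)$.

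Fix smooth, non-negative, non-decreasing functions $\theta,\Phi,\Psi$, constant outside a bounded interval, such that:

- $\theta=0$ on $(-\infty,2]$ and $\theta=1$ on $[3,\infty)$;
- $\Phi'=3$ on $[-1,2]$;
- $\Psi=0$ on $(-\infty,1]$ and $\Psi'=1$ on $[2,3]$.

For $t\in\mathcal H$, let the gate $\gamma_t(u)$ be a smooth non-increasing function of $\|u-\bar u_t\|$. It equals $1$ up to distance $\delta$ and $0$ from distance $2\delta$. For other $t$, put $\gamma_t=1$.

Let $U_1,\dots,U_N$ be a uniformly random orthonormal frame. Define $v_t=\langle U_t,S_{R_1}(\omega)\rangle$ and $\theta_t=\theta(v_t)$, with $\theta_t=1$ for $t\le0$ and $\theta_t=0$ for $t>N$. For $0\le t<N$, put
$$
\zeta_t=\theta_t(1-\theta_{t+1}),\qquad \pi_t=\frac{2\zeta_t^2}{1+\|\zeta\|^2}.
$$
Finally, define
$$
\begin{aligned}
\Xi(v,u,\tau)={}&-\sum_{t=1}^N\big(\theta_{t+1}+\pi_{t-1}\gamma_{t-1}(u)\big)\Phi(v_t)+\operatorname{hub}_{4R}\Big(u-\sum_t\pi_tb_t\Big)\\
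&+\int_0^\tau\sum_{t\in\mathbb Z}(1-2\theta_t)(1-|\sigma-t|)_+\,d\sigma,\\
\varphi(w)={}&\operatorname{hub}_{R_1}(\omega)-K_0\sum_{t=1}^N\Psi(v_t)+\Xi(v,u,\tau).
\end{aligned}
$$
The coordinates $v_t$ record which stages are complete. The weights $\pi_t$ select the current hint, and the clock $\tau$ follows the current stage.

**Lemma B.1.** *There are $K_0=O(1)$ and $R_1=\Theta(\sqrt N)$ such that $\|\nabla\varphi\|\le C\sqrt N$, $\nabla\varphi$ is $C$-Lipschitz, $\varphi(0)\le C$ and $\varphi\ge-CN$. Moreover,*
$$
\|\nabla(\varphi+H)\|>\delta/2\quad\text{wherever }v_N<2.
$$
*The constants depend only on $R$ and $\delta$.*

*Proof.* Along a unit-speed line in $v$, the first two derivatives of $\zeta$ are bounded in $\ell_2$. The same holds for $\zeta/\sqrt{1+\|\zeta\|^2}$, which has norm at most one. Hence $\pi$ and its first two derivatives are bounded in $\ell_1$. All terms containing $\pi$ therefore have bounded, Lipschitz gradient.

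The remaining terms of $\Xi$ couple only neighbouring coordinates of $v$, or couple $\tau$ to at most two coordinates. So $\nabla\Xi$ is $C$-Lipschitz and $|\partial_{v_t}\Xi|\le C$.

Take $K_0=4+\sup|\partial_{v_t}\Xi|$. The $v$-gradient of $\Xi-K_0\sum\Psi(v_t)$ has norm at most $C'\sqrt N$. Take $R_1=C'\sqrt N+1$. The chain rule gives the derivative bounds. The value bounds follow because the integral is at least $-N-1$ and the other terms are bounded below by $-CN$.

Now suppose that $v_N<2$ and $\|\nabla(\varphi+H)\|\le\delta/2$.

1. We have $\|\omega\|<R_1$, since otherwise the Huber term dominates. The derivative along $U_t$ is therefore $v_t-K_0\Psi'(v_t)+\partial_{v_t}\Xi$.

2. No $v_t$ lies in $[2,3]$, where this derivative is at most $-1$. Thus every $\theta_t$ is locally constant and equals $0$ or $1$.

3. If $v_t<2$ and $\theta_{t+1}+\pi_{t-1}\gamma_{t-1}(u)\ge1$, the derivative is at most $v_t-\Phi'(v_t)\le-1$. This is impossible. In particular, $\theta_{t+1}=1$ implies $\theta_t=1$. So there is $t<N$ with $\theta_i=1$ exactly for $i\le t$. Then $\pi_t=1$ and all other weights vanish.

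4. We have $\|u\|\le3R$. Otherwise $\gamma_t$ is locally constant, and by (H1) the radial derivative in $u$ is at least $4R(\|u\|-R)/(\|u\|+R)\ge2R$.

5. The derivative $\partial_\tau\varphi$ equals $-1$ for $\tau\le t$ and $+1$ for $\tau\ge t+1$. By (H2), $\tau\in[t,t+1]$.

6. Suppose $t\in\mathcal H$. Wherever $\nabla\gamma_t\ne0$ we have $\|u-\bar u_t\|\ge\delta$, so $\langle-\nabla\gamma_t,u-u^\circ\rangle\ge0$. By (H3),
$$
\langle\nabla_u(\varphi+H),u-u^\circ\rangle\ge\|u-u^\circ\|^2.
$$
Hence $\|u-u^\circ\|\le\delta/2$ and $\gamma_t(u)=1$.

Thus $\pi_t\gamma_t(u)=1$ whether or not $t$ is hard, while $v_{t+1}<2$. This contradicts step 3. ∎

### B.2 Replaying the method

Fix the random seed of the method. Make it query its final output, and then repeat that query indefinitely.

Let $\varphi_t$ be $\varphi$ with $\theta(v_i)$ and $\Psi(v_i)$ replaced by zero for $i>t$, and with the term containing $\gamma_t$ deleted. It depends only on $U_1,\dots,U_t$, the hints up to $b_t$, and the answers before $\bar u_t$. For hard $t$, it agrees with $\varphi$ near every point satisfying
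$$
v_i<1\ \text{ for all }i>t,\qquad \|u-\bar u_t\|>2\delta. \tag{5}
$$

The *replay with budget $j$* visits the hard stages in order. At stage $t$ it runs the method for $j$ further queries, answering with $\varphi_t$ in place of $\varphi$. It then obtains $\bar u_t$. The stage is *early* if one of these queries had $\|u-\bar u_t\|\le2\delta$. In that case the $j$ queries are discarded, and the method is reset to its state at the start of the stage. Otherwise they are kept.

**Lemma B.2.** *Suppose $H$, the hints and the answers are independent of the frame, and the expected number of early stages is at most $|\mathcal H|/10$. Let $\omega$ have sufficiently large dimension. Then a method using fewer than $j|\mathcal H|/2-1$ queries outputs a point with $v_N<2$ with probability at least $3/4$.*

*Proof.* A query at stage $t$ is a function of $U_1,\dots,U_t$ and of variables independent of the frame. Given these, each later $U_i$ is uniform on the unit sphere of the orthogonal complement. Thus
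$$
\Pr(|v_i|\ge1)\le\frac{4R_1^2}{\dim\omega-N}.
$$
By a union bound, the first condition in (5) holds for all queries with probability at least $19/20$. On that event, the kept queries form an initial segment of the true run.

By Markov's inequality, at least $j|\mathcal H|/2$ queries are kept with probability at least $4/5$. They then include the output. ∎

Our random instances satisfy all assumptions with probability at least $0.9$. A successful method would find a stationary point of a valid instance with probability at least $0.45$. Lemmas B.1 and B.2 therefore give the lower bound $j|\mathcal H|/2-1$. It remains to bound the number of early stages.

### B.3 Proof of Theorem 3.1(b)

**The instance.** All stages are hard. Put
$$
k=\lfloor(\ell m^2)^{1/3}\rfloor,\qquad \delta=1/100,\qquad r_0=160/\delta,\qquad R=r_0+1.
$$
By hypothesis, $k$ exceeds $16\log N$ and any required absolute constant. Random sign vectors then show that there are unit vectors $a_0,\dots,a_{N-1}\in\mathbb R^k$ with pairwise inner products at most $1/2$. Fix such vectors.

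Write $u=(r_0a,x)\in\mathbb R^k\times\mathbb R^k$. Let $o_{ti}$ be independent standard exponential variables. Define $H_0(u,o)$ as the maximum of $0$ and the following pieces, for $i\le k$ and $t<N$:
$$
20(\|a\|-1)_+-\sqrt k\,x_i,\qquad
20(\langle a,a_t\rangle-1)+1-o_{ti}-\sqrt k\,x_i. \tag{6}
$$
Each piece is jointly convex and $\sqrt{2k}$-Lipschitz in $(u,o)$.

Let $\tilde H$ be the Moreau envelope of $H_0$ in $(u,o)$, with penalty $\frac{k^2}2\|\cdot\|^2$. Then $\tilde H\ge0$ and $H_0-1/k\le\tilde H\le H_0$. With $\lambda=m/\sqrt k$, set
$$
f(w)=(2\varphi(w),\lambda u,\lambda o),\qquad h(z_0,z,z')=z_0/2+\tilde H(z/\lambda,z'/\lambda).
$$
The loss is deterministic. Its squared Lipschitz constant is at most $1/4+2k^2/m^2\le1$, and its smoothness is at most $k^3/m^2\le\ell$. Also $\|J\|_F\le Cm$, and $J$ is $C$-Lipschitz. We have $F=\varphi+H$ with $H(u)=\tilde H(u,o)$.

The function $H$ is convex, non-negative, zero at the origin and independent of $\tau$. This gives (H1) and (H2).

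Put $b_t=(r_0a_t,0)$ and $\bar u_t=(r_0a_t,\bar x)$, where $\bar x_i=(1-o_{ti})_+/\sqrt k$. At $a=a_t$,
$$
H_0=\max\{0,\max_i\sqrt k(\bar x_i-x_i)\}\ge\langle\bar x,\bar x-x\rangle,
$$
because the weights $\bar x_i/\sqrt k$ sum to at most one. Moreover, $H_0$ is $(\delta/8)$-Lipschitz in the first block of $u$. Hence
$$
H(u)+\tfrac12\|u-b_t\|^2\ge\tfrac12\|\bar x\|^2+\tfrac12\|u-\bar u_t\|^2-\tfrac\delta8\|u-\bar u_t\|-\tfrac1k.
$$
The left side equals $\frac12\|\bar x\|^2$ at $\bar u_t$. For $k>16/\delta^2$, its minimiser is therefore within $\delta/2$ of $\bar u_t$. This is (H3).

**What a query reveals.** The proximal point defining $\tilde H$ lies within $\sqrt{2k}/k^2$ of its argument. Over that distance, each piece changes by at most $2/k$. So the germ of $\tilde H$ is determined by the identities and values of the pieces within $5/k$ of the maximum.

Say that a query *touches* stage $t$ if $\langle a,a_t\rangle\ge\max\{1,\|a\|\}-0.1$. If it does not, every piece of stage $t$ lies more than $1$ below the corresponding first piece in (6). A query touches at most one stage, because $\|a_s+a_t\|\le\sqrt3<1.8$ for $s\ne t$.

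Fix $t$, and condition on all randomness except $o_t$. We answer touches of $t$ by revealing at least as much as is needed. Every unrevealed coordinate has a threshold $l_i$, initially zero. Given the past, the unrevealed variables $o_{ti}-l_i$ are independent standard exponentials.

At a touch, the pieces of stage $t$ have values $y_i-o_{ti}$ with $y_i$ known. Lower a level $y$ continuously from $+\infty$, raising each unrevealed threshold to $\max\{l_i,y_i-y\}$. Reveal $o_{ti}$ when its threshold reaches it. Stop when the level is $5/k$ below its value at the first revelation of this touch.

This exposes every relevant piece. By memorylessness, it also preserves the conditional law of the unrevealed coordinates.

The total threshold increase before the first revelation is a standard exponential. Afterwards it is at most $k\cdot5/k=5$, and the expected number of further revelations is at most $5$. Call a coordinate *spoiled* if it is revealed or its threshold exceeds $1/2$. After $20j$ touches, the expected number of spoiled coordinates is at most $20j(6+2\cdot6)=360j$.

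Take $j=\lfloor k/30000\rfloor$. With probability at least $39/40$, at most $k/2$ coordinates are spoiled during these touches.

**Early stages are rare.** For an unspoiled coordinate, each of the events $o_{ti}\ge1$ and $o_{ti}\le3/4$ has conditional probability at least $1/5$. Any proposed value of $\sqrt k\,\bar x_i$ is therefore wrong by at least $1/8$ with probability at least $1/5$. These errors are conditionally independent.

If at least $k/2$ coordinates are unspoiled, Chernoff's bound gives at least $k/20$ such errors, except with probability $e^{-k/80}$. The query then has
$$
\|x-\bar x\|\ge\frac1{8\sqrt{20}}>2\delta.
$$
So stage $t$ is both early and touched at most $20j$ times with probability at most $1/40+je^{-k/80}\le1/20$.

The replay makes $Nj$ queries, including discarded ones. At most $N/20$ stages are touched more than $20j$ times. The expected number of early stages is thus at most $N/10$. Section B.2 gives $\Omega(Nk)=\Omega(T\kappa^{1/3})$ queries. ∎

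### B.4 Proof of Theorem 3.2(b)

We need two facts about Gaussian matrices. Let $q\ge4$ and $p$ be integers, and put $D=qp$ and $\mu=q^{-2}$. Let $B\in\mathbb R^{D\times D}$ have independent $\mathcal N(0,1/D)$ entries. Define
$$
W=\mu(B^\top B+\mu I)^{-1},\qquad W'=\mu(BB^\top+\mu I)^{-1}.
$$
These matrices emphasise the singular directions of $B$ with singular value $O(1/q)$.

Consider adaptive products $Bv$ and $B^\top v$. We may assume that the query vectors on each side are orthonormal. Give the $i$th product the *weight* $\varpi_i=v^\top Wv$ or $v^\top W'v$, respectively.

**Lemma B.3.** *Let $\nu\ge4$, and let $\mathcal A_i$ be the event $\operatorname{tr}W-\sum_{l<i}\varpi_l\ge\nu$. Conditional on the previous answers and on any randomness independent of $B$,*
$$
\mathbb E[\varpi_i\mathbf 1_{\mathcal A_i}]\le2\mu D/\nu.
$$

*Proof.* By symmetry, consider a product $Bv$. Let $P$ project onto the orthogonal complement of the previous left queries.

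Each answer is a linear function of $B$ whose coefficients are fixed by earlier answers. The block of $B$ orthogonal to all previous queries is therefore still Gaussian. Thus $b=Bv$ is conditionally a known vector plus $\mathcal N(0,P/D)$ noise, and is conditionally independent of $B_0=B(I-vv^\top)$.

Put $W_0=\mu(B_0B_0^\top+\mu I)^{-1}\succeq W'$. The Schur complement formula gives
$$
\varpi_i=\frac{\mu}{\mu+b^\top W_0b}.
$$
On $\mathcal A_i$ we have $\operatorname{tr}(PW_0)\ge\operatorname{tr}(PW')\ge\nu$.

Condition on any $B_0$ with $\operatorname{tr}(PW_0)\ge\nu$. Since $0\preceq PW_0P\preceq I$, for $t\ge0$,
$$
\mathbb Ee^{-tb^\top W_0b}\le\det(I+2tPW_0P/D)^{-1/2}\le(1+2t/D)^{-\nu/2}.
$$
Integrating over $t$ gives $\mathbb E(b^\top W_0b)^{-1}\le D/(\nu-2)\le2D/\nu$. ∎

Next, let $\Gamma\in\mathbb R^{D\times p}$ be standard Gaussian and let $\alpha$ be uniform on the unit sphere of $\mathbb R^p$, with $B,\Gamma,\alpha$ independent. Put
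$$
K=[-\Gamma/\sqrt{qD},\ B],\qquad u^*=(a^*,x^*)=(I+q^2K^\top K)^{-1}(\alpha,0). \tag{7}
$$
Then $x^*=Y\alpha$, where $Y$ depends only on $K$ and $\|Y\|_{\rm op}\le1$.

**Lemma B.4.** *There are absolute constants $c_0,c_1\in(0,1]$ such that $\operatorname{tr}W\ge c_1p$ and $x^{*\top}Wx^*\ge c_0$, with probability tending to one as $p\to\infty$, uniformly in $q$.*

*Proof.* Szarek (1991, Theorem 1.2) shows that, for $l\le D/2$, the $(l+1)$st smallest singular value of $B$ lies in $[cl/D,Cl/D]$, except with probability $Ce^{-cl^2}$. Apply this for all $p\le l\le D/2$. Summing over singular values gives $\operatorname{tr}W\asymp p$. The indices $p\le l\le2p$ also give $\operatorname{tr}(W^2(I-W))\ge cp$.

Eliminating $x^*$ in (7) gives $Y=X(I+\Sigma)^{-1}$, where
$$
X=(B^\top B+\mu I)^{-1}B^\top\Gamma/\sqrt{qD},\qquad \Sigma=\Gamma^\top W'\Gamma/p.
$$
Chevet's inequality gives $\mathbb E_\Gamma\|W'^{1/2}\Gamma\|_{\rm op}\le\sqrt{\operatorname{tr}W}+\sqrt p$. Gaussian concentration then gives $\|\Sigma\|_{\rm op}\le C$ with high probability.

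Also $X^\top WX=\Gamma^\top W'^2(I-W')\Gamma/p$. Given $B$, its trace has mean at least $cp$ and variance $O(1)$. Hence $\operatorname{tr}(Y^\top WY)\ge cp$ with high probability. Finally, $\alpha^\top Y^\top WY\alpha$ then has conditional mean at least $c$ and variance at most $2/p$. ∎

**The instance.** Put $\delta=c_0/6$, $R=2$ and $\beta=\delta\ell/16$. For a large integer constant $C_2$, chosen below, let
$$
p=C_2m,\qquad q=\lfloor(\beta m/(8C_2))^{1/3}\rfloor,\qquad s=q\sqrt{8/\beta}.
$$
Then $s\sqrt D\le m$. Assume for now that $q$ exceeds a large constant.

Divide the stages into $N/(3m)$ *epochs* of length $3m$, indexed from $0$. The middle $m$ stages of each epoch are hard. Epoch $i$ has an independent copy $K_i$ of $K$. All these matrices have operator norm at most $5$ with probability $1-o(1)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,3)$ and equal to $1$ on $[1,2]$. Define
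$$
z(u,\tau)=s\sum_i\chi(\tau/m-3i)K_iS_m(u),\qquad H=\bar h\circ z,
$$
where
$$
\bar h(z)=\frac1{2\beta}\,\mathbb E_{g\sim\mathcal N(0,I)}\log\cosh(\beta\langle g,z\rangle/2).
$$
At most one term of the sum is non-zero. Since $s\|K_i\|_F\le5m$, the Jacobian of $z$ has Frobenius norm $O(m)$ and Frobenius Lipschitz constant $O(1)$.

A hard stage $t$ has hint $b_t=(\alpha_t,0)$, with an independent uniform unit vector $\alpha_t$. Let $u_t^*$ be given by (7), using the matrix $K$ of its epoch. Let $\bar u_t$ be the result of $O(q)$ Chebyshev iterations for this linear system, on the interval $[1,1+25q^2]$. It is computable with $O(q)$ products. When $\|K\|_{\rm op}\le5$, it satisfies $\|\bar u_t-u_t^*\|\le\delta/4$.

Property (H1) holds because $S_m$ is radial and $\langle\nabla\bar h(z),z\rangle\ge0$. For $\|u\|\le6$ we have $|\partial_\tau H|\le Cs/m\le C/\sqrt D$, which gives (H2).

For (H3), Gaussian integration by parts gives
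$$
\nabla\bar h(z)=\tfrac\beta8\lambda(z)z,\qquad
1-\beta^2\|z\|^2/4\le\lambda(z)=\mathbb E\operatorname{sech}^2(\beta\langle g,z\rangle/2)\le1.
$$
The minimiser of $\bar h(sKu)+\frac12\|u-b_t\|^2$ is thus $u^\circ=(I+\lambda q^2K^\top K)^{-1}b_t$, with $\lambda$ evaluated at $z=sKu^\circ$. At this point,
$$
\langle\nabla\bar h(z),z\rangle=\langle b_t-u^\circ,u^\circ\rangle\le1/4.
$$
The left side increases with $\|z\|$ and exceeds $1/4$ at $\|z\|^2=16/\beta$. Hence $\lambda\ge1-4\beta$, and $\|u^\circ-u_t^*\|\le1-\lambda\le\delta/4$. This proves (H3).

**Realisation with the logistic loss.** Let $A(t)=\beta^{-1}\log(1+e^{\beta t})$, so $A''\le\ell$. For each of $n'$ vectors $g_l$, create two examples with output $\langle g_l,z\rangle$ and labels $0$ and $1$. Add $2n'$ examples with output $A^{-1}(2\varphi+b_*)$ and label $0$. Choose the offset $b_*$ so large that $|(A^{-1})'|\le2$ and $|(A^{-1})''|\le m^{-2}$ on the range used.

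Up to an additive constant, the mean loss is
$$
\varphi+\frac1{2\beta n'}\sum_l\log\cosh(\beta\langle g_l,z\rangle/2).
$$
Both $z$ and its Jacobian are bounded. By the uniform law of large numbers, we can fix the $g_l$ so that $\frac1{n'}\sum g_lg_l^\top\preceq2I$ and the gradient of this loss is everywhere within $\delta/4$ of $\nabla(\varphi+H)$. The resulting instance has the required parameters, and Lemma B.1 applies with tolerance $\delta/4$.

**Early stages are rare.** Let $j=\lfloor\vartheta q\rfloor$ for a small constant $\vartheta\le c_1/2$. The replay can answer a target query using three products with the matrix $B_i$ selected by $\tau$. Let it also multiply the matrix of the current stage by the $x$-part of the query $u=(a,x)$.

Including the computation of $\bar u_t$, a hard stage uses at most $C_3q$ products. Here $C_3$ is independent of $\vartheta$ and $C_2$. At most one twentieth of the epochs therefore receive more than $D_0=20C_3qm$ products in total.

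Fix a hard stage $t$ and consider the first $D_0$ products with the matrix of its epoch. Apply Lemma B.3 with $\nu=c_1p/2$. The truncated weights $\tilde\varpi_i=\varpi_i\mathbf 1_{\mathcal A_i}$ have conditional mean at most $4/(c_1q)$. Hence
$$
\Pr\Big(\sum_{i\le D_0}\tilde\varpi_i>\vartheta p\Big)\le\frac{80C_3}{c_1\vartheta C_2}. \tag{8}
$$

Call the stage *regular* if its epoch receives at most $D_0$ products, the event in (8) fails, $\|K\|_{\rm op}\le5$, and both conclusions of Lemma B.4 hold for $\alpha_t$. For a regular stage, induction on $i$ shows that $\tilde\varpi_i=\varpi_i$ for all these products.

Let $V_0$ and $V$ be the spans of the right queries before and after the $j$ trial queries of stage $t$. If the stage is regular and early, some $x\in V$ has $\|x-x^*\|\le3\delta=c_0/2$. Then $\|x\|\le2$ and $\langle x,Wx^*\rangle\ge c_0/2$. Consequently,
$$
c_0^2/16\le\|P_VWx^*\|^2\le\|P_{V_0}Wx^*\|^2+\sum_{i\text{ in the trial}}\tilde\varpi_i. \tag{9}
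$$

The last sum has at most $4j$ terms, and the past determines whether a product belongs to it. Its expectation is at most $16\vartheta/c_1$.

The hint $\alpha_t$ is independent of $(K,V_0)$. So the first term on the right of (9) has conditional mean
$$
\|P_{V_0}WY\|_F^2/p\le\operatorname{tr}(P_{V_0}W)/p.
$$
The event that this bound is at most $\vartheta$ depends only on $(K,V_0)$, and it holds for every regular stage. By Markov's inequality, the stage is regular and early with probability $O(\vartheta)$.

Choose $\vartheta$ small, then $C_2$ large, and then $m$ large. The probability that stage $t$ is early and its epoch receives at most $D_0$ products is then at most $1/20$. The expected fraction of early stages is at most $1/10$. Section B.2 gives $\Omega(Nq)$ queries, which is $\Omega(T(\kappa/m)^{1/3})$ in the original parameters.

**Bounded $q$.** It remains to prove $\Omega(N)$ when $q$ is below the constant required above. Take $\mathcal H=\varnothing$ and $z=0$, with the same logistic realisation.

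If the $i$th query has $v_l<1$ for all $l\ge i$, its answer depends only on $U_1,\dots,U_i$. The union bound in Lemma B.2 shows that this condition holds for all $i\le N$ with probability at least $19/20$. By Lemma B.1, a successful method needs at least $N$ queries. ∎
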